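# The Minimax Sample Complexity of Selecting a Causal Identification Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to find, among $K$ formulas that identify the same causal effect, one with nearly the lowest cost-adjusted asymptotic variance. Malek and Chiappa state that nuisance error $n^{-\nu}$ affects the estimated variance only at second order, so that $\nu\ge1/4$ gives a sample complexity of about $K\epsilon^{-2}$. We show that no algorithm achieves this under their hypotheses: the minimax complexity is $\Theta(K\epsilon^{-1/\nu}\log(1/\delta))$. We then determine what does make fast selection possible. If the learner has error $n^{-\nu}$ under every covariate distribution, the exponent of $1/\epsilon$ falls to $\max\{2,1/\nu-2\}$. If it has online regret $n^{1-2\nu}$, the exponent falls to $\max\{2,1/(2\nu)\}$. In all three cases, and for every $\nu\in(0,1/2]$, our upper and lower bounds agree up to constants in $K$, $\epsilon$ and $\delta$. The main tool is a confidence sequence for the asymptotic variance that uses the learner as a black box and estimates no additional nuisance function.

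## 1 Introduction

A causal effect can often be identified from observational data in several ways. Each formula requires its own covariates, which have their own cost, and leads to an estimator with its own variance. The causal graph does not generally determine the best trade-off. Malek and Chiappa [1] proposed to learn it from data, treating each formula as an arm in a best-arm-identification problem.

Their method rests on a confidence sequence for the asymptotic variance $\sigma^2$ whose width is quadratic in the nuisance error [1, Theorem 1]. Their sample complexity bound [1, Theorem 3] is derived from it. The first theorem is false, because the plug-in variance has a first-order bias. The usual remedy would be to debias with the influence function of $\sigma^2$. However, that function involves conditional second moments of the outcome, about which the original problem assumes nothing.

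We remove the bias without estimating these moments. Two extra copies of the nuisance learner try to forecast the direction of the bias, and the debiasing weight is set against their forecast. The resulting confidence sequence has width of order $R_n/n+\sqrt{\log\log n/n}$, where $R_n$ is the learner's regret. A second reduction handles batch learners, with no hypothesis class given. Matching lower bounds then settle the minimax sample complexity, including an unavoidable $\log^2(1/\epsilon)$ factor for distribution-free batch learners at $\nu=1/4$.

Among later work on this problem, Gupta et al. [2] give asymptotic guarantees for choosing among data sources, and Ji et al. [3] give an asymptotically efficient estimator of an influence-function variance for binary outcomes, where the conditional mean determines the higher moments. The closest estimation results are those of Hirshberg and Wager [4], Gu et al. [5] and Gu [6]. They remove first-order error from linear functionals by solving a balancing problem over a given function class of controlled complexity. Our inequality (4) is a sequential counterpart of the balancing constraint in [5]. We obtain it from calls to the learner alone, for nonlinear functionals and uniformly over time. Choosing a weight against a forecast is the idea of defensive forecasting [7], also used in online multicalibration [8, 9]. Our lower bounds use mixtures, as do structure-agnostic bounds [10, 11] and bounds for sparse models [5, 12]. Here the perturbation must also be invisible to all other arms and compatible with one learner at every sample size.

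Section 2 describes the setting and Section 3 constructs the variance estimators. Section 4 gives the selection algorithm and Section 5 the lower bounds. Full proofs are in the appendices.

## 2 Formula Selection with Multi-Armed Bandits

Let $X$ be an exposure, $Y$ an outcome, and $\tau=\sum_x\lambda_x\mathbb E[Y\mid\mathrm{do}(x)]$ a causal contrast. Fix one formula, and let $W\sim p$ be the variables it requires, including covariates $Z$. Its estimator has a known uncentered influence function $\psi$ and a nuisance function $\eta$, so that
$$\tau=\mathbb E[\psi(W,\eta(Z))],\qquad \sigma^2=\mathrm{var}[\psi(W,\eta(Z))].$$

**Assumptions on the Estimators.** We take the nuisance functions to be regressions on which $\psi$ depends smoothly.

**Assumption 1.** *Let $\kappa\in(0,1/2)$ and $L\ge1$. For $j\in[d]$, there are known functions $I_j\in\{0,1\}$ and $T_j\in[0,1]$ of $W$ with*
$$\mathbb P(I_j=1\mid Z)\ge\kappa,\qquad \eta_j(Z)=\mathbb E[T_j\mid I_j=1,Z]\in[\kappa,1-\kappa].$$
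*For $F\in\{\psi,\psi^2\}$, all $w$, and all $a,a'\in[\kappa,1-\kappa]^d$, we have $|F|\le L$, $|\partial_jF|\le L$, and*
$$|F(w,a')-F(w,a)-\nabla F(w,a)^\top(a'-a)|\le L\|a'-a\|^2,$$
*where derivatives are taken in $a$.*

With bounded outcomes and positivity, this covers both estimators used in [1]: augmented inverse probability weighting (AIPW), and the frontdoor estimator with a categorical mediator. For example, let $|Y|\le1$. The AIPW estimator of $\mathbb E[Y\mid\mathrm{do}(1)]$ has $\psi=X(Y-\mu)/e+\mu$, where $e=\mathbb E[X\mid Z]$ and $\mu=\mathbb E[Y\mid X=1,Z]$. We take $(I_1,T_1)=(1,X)$ and $(I_2,T_2)=(X,(2+Y)/4)$.

**Assumptions on the Learners.** An online learner for $\eta_j$ sees $z_t$, predicts $\hat y_t\in[0,1]$, and may then receive a label $y_t\in[0,1]$. It has *regret* $R_n$ if, on every sequence of $n$ rounds,
$$\sum_{t\le n,\ t\text{ labelled}}\big[(\hat y_t-y_t)^2-(\eta_j(z_t)-y_t)^2\big]\le R_n .$$
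Fix known $A\ge1$ and $\nu\in(0,1/2]$. We distinguish three meanings of "$\eta$ is learned at rate $n^{-\nu}$" by given deterministic learners.

* **(P) At the true distribution.** For every $N$, given $N$ independent copies of $W$, the learner satisfies $\|\hat\eta-\eta\|_{L^2(p)}\le AN^{-\nu}$ with probability at least $7/8$.
* **(D) Distribution-free.** For every $j$, $N$ and covariate distribution $Q$, given $N$ independent pairs $Z\sim Q$, $T\sim\mathrm{Bernoulli}(\eta_j(Z))$, the learner satisfies $\|\hat\eta_j-\eta_j\|_{L^2(Q)}\le AN^{-\nu}$ with probability at least $7/8$.
* **(R) In regret.** For every $j$ and $N$, the online learner has regret $AN^{1-2\nu}$.

Each condition refers only to the true $\eta$. The hypothesis in [1] is of type (P).

**Bandit Formalism.** Formula $k\in[K]$ has known cost $c_k>0$ and value $V_k=c_k\sigma_k^2$. Pulling arm $k$ reveals a fresh copy of its variables $W_k$. Fix a minimizer $k^*$ of $V_k$ and put $\Delta_k=V_k-V_{k^*}$. An algorithm is $(\epsilon,\delta)$-PAC if its output $\hat k$ satisfies $\mathbb P(\Delta_{\hat k}>\epsilon)\le\delta$.

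We will show that the minimax sample complexity is $\Theta(K\,\Gamma(\epsilon,\delta))$, with $\Gamma$ as follows.

| Learner | $\Gamma(\epsilon,\delta)$ |
|---|---|
| (P) | $\epsilon^{-1/\nu}\log(1/\delta)$ |
| (D), $\nu\ne1/4$ | $\epsilon^{-2}\log(1/\delta)+\epsilon^{-(1/\nu-2)}$ |
| (D), $\nu=1/4$ | $\epsilon^{-2}\log(1/\delta)+\epsilon^{-2}\log^2(1/\epsilon)$ |
| (R) | $\epsilon^{-2}\log(1/\delta)+\epsilon^{-1/(2\nu)}$ |

Throughout, $\epsilon,\delta\in(0,1/2]$, and $C$ denotes a constant depending only on $d,\kappa,L,A,\nu$ and $\max_kc_k$.

## 3 Finite-Sample Bounds for the Asymptotic Variance

### 3.1 First-Order Bias of Sample Splitting

The estimator of [1] fits $\hat\eta$ on one fold and returns the empirical variance of $\hat\psi=\psi(W,\hat\eta)$ on another. For bounded $\psi$ and $\|\hat\eta-\eta\|\le u_n$, their Theorem 1 asserts an error of order $u_n^2+\sqrt{\log\log n/n}$.

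Take no covariates, let $X$ be a fair coin, and let $Y$ be an independent uniform sign. The AIPW estimator above has $\sigma^2=2$. Let $\hat\mu=0$ and $\hat e=1/2-u_n$ with $u_n=n^{-1/4}/10$. The empirical variance is then within $O_p(n^{-1/2})$ of $2(1-2u_n)^{-2}\ge2+8u_n$, contradicting the assertion.

The proof in [1] equates $\mathbb E_n[(2\psi-\mathbb E_n[\hat\psi+\psi])^2]$ with $\mathbb E_n[(\psi-\hat\psi)^2]$. At $\hat\psi=\psi$ these are $4\,\mathrm{var}_n[\psi]$ and $0$.

### 3.2 Sign-Corrected Estimator of $\sigma^2$

For each $F\in\{\psi,\psi^2\}$ and $j\in[d]$, we run three copies of the online learner for $\eta_j$, labelled $0$, $+$ and $-$.

> **SignUpdate** (round $t$, index $j$ suppressed)
>
> 1. Query the copies at $Z_t$ to obtain $\hat y^0_t,\hat y^+_t,\hat y^-_t$. Let $a_t$ be $\hat y_t^0$ clipped to $[\kappa,1-\kappa]$, and put $g_t^\pm=\pm(\hat y_t^\pm-a_t)$.
> 2. Let $g_t$ be the average of $g_t^+$ and $g_t^-$ with weights proportional to $\exp\big(-\frac18\sum_{s<t}(g_s^\pm-r_s)^2\big)$. Set $\gamma_t=(L/\kappa)\,\mathrm{sign}(g_t)$.
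> 3. With $\mathbf a_t=(a_{t1},\dots,a_{td})$, set $r_t=\frac{\kappa^2}{2L}\big(\partial_jF(W_t,\mathbf a_t)-\gamma_tI_t\big)$.
> 4. Give copy $0$ the label $T_t$ if $I_t=1$. Give copies $\pm$ the labels $a_t\pm r_t$.

Since $|r_t|\le\kappa$, all labels lie in $[0,1]$. Define
$$\hat m_n(F)=\frac1n\sum_{t=1}^n\Big[F(W_t,\mathbf a_t)+\sum_{j=1}^d\gamma_{tj}I_{tj}(T_{tj}-a_{tj})\Big],\qquad \hat\sigma_n^2=\hat m_n(\psi^2)-\hat m_n(\psi)^2, \tag{1}$$
with $\hat m_n(\psi)$ clipped to $[-L,L]$ before squaring. Each observation requires at most $6d$ learner updates, and the data are not split.

### 3.3 Confidence Sequence for $|\hat\sigma_n^2-\sigma^2|$

**Theorem 1.** *Let Assumption 1 hold, let each learner have regret $R_n\ge0$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $n\ge1$,*
$$|\hat\sigma_n^2-\sigma^2|\le dL(1+2L)\left[\frac4\kappa\sqrt{\frac{\log\big(16\log_2^2(8n)/\alpha\big)}{n}}+\frac5{\kappa^3}\cdot\frac{R_n+1+\log(8d/\alpha)}{n}\right].$$
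*For a single fixed $n$, the factor $\log_2^2(8n)$ can be omitted, the regret bound is needed only at $n$, and the learners may see $Z_1,\dots,Z_n$ in advance.*

Under (R), $R_n/n=An^{-2\nu}$. This is the second-order dependence sought in [1], with no condition on the conditional variance beyond boundedness.

*Proof Outline.* Put $h_t=\eta(Z_t)-a_t$. The first-order bias of (1) is proportional to $\sum_tr_th_t$. If this sum were large compared with $\sum_th_t^2$, then $\eta$ would predict one of the label sequences $a_t\pm r_t$ much better than $a_t$ does. The regret bound would then force $g_t$ to be positively correlated with $r_t$. But $\gamma_t$ is chosen so that $r_tg_t$ has nonpositive conditional mean. See Appendix B.1.

### 3.4 Batch Learners

**Theorem 2.** *Under Assumption 1 and any one of (P), (D), (R), there is an estimator that uses at most $C\,\Gamma(\epsilon,\delta)$ observations and satisfies $|\hat\sigma^2-\sigma^2|\le\epsilon$ with probability at least $1-\delta$.*

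Under (D), we use the learner to define its own hypothesis class, consisting of the functions it learns on simulated data drawn from the observed covariates. Fano's inequality shows that this class is small, which yields an online learner for Theorem 1. In particular, any distribution-free rate $\nu>1/4$ suffices to estimate $\sigma^2$ at rate $n^{-1/2}$.

## 4 The Selection Algorithm

Theorem 2 provides a subroutine $\mathrm{Est}(k,\epsilon,\delta)$ that estimates $V_k$ to accuracy $\epsilon$, with failure probability at most $\delta$, from $C\Gamma(\epsilon,\delta)$ fresh observations. We insert it into median elimination [13] and exponential-gap elimination [14].

The routine $\mathrm{ME}(S,\epsilon,\delta)$ runs phases $l=1,2,\dots$ until one arm remains. Phase $l$ calls $\mathrm{Est}(k,\epsilon/(4l^2),\delta/(6l^2))$ on every remaining arm and keeps the half with the lowest estimates, rounded up.

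> **Algorithm 1**
>
> Set $S=[K]$, $r^*=\lceil\log_2(1/\epsilon)\rceil$ and $c_0=2^{-5-1/\nu}$. For $r=1,\dots,r^*$:
>
> 1. Set $\delta_r=c_0\delta/\min\{r,r^*+1-r\}^2$ and $i_r=\mathrm{ME}(S,2^{-r},\delta_r)$. If $r=r^*$, return $i_r$.
> 2. Compute $\hat V_k=\mathrm{Est}(k,2^{-r},\delta_r)$ for each $k\in S$.
> 3. Remove every $k$ with $\hat V_k>\hat V_{i_r}+2^{1-r}$. If one arm remains, return it.

**Theorem 3.** *Let $K\ge2$, and let all formulas satisfy Assumption 1 and the same one of (P), (D), (R). Algorithm 1 is $(\epsilon,\delta)$-PAC and never uses more than $CK\,\Gamma(\epsilon,\delta)$ observations. With probability at least $1-\delta$, it uses at most*
$$C\sum_{k\ne k^*}\Gamma\Big(\epsilon_k,\frac{\delta}{\log_2(2/\epsilon_k)}\Big),\qquad \epsilon_k=\min\{1/2,\max\{\Delta_k,\epsilon\}\}.$$

**Discussion.** Put $b=\max\{2,1/(2\nu)\}$. The bound stated in [1] charges arm $k$ an amount of order $\epsilon_k^{-b}\log^b(K/(\delta\epsilon_k))$. Under (R), our charge is of order
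$$\epsilon_k^{-b}+\epsilon_k^{-2}\log\big(\log_2(2/\epsilon_k)/\delta\big).$$
It does not depend on $K$, and the cost of learning the nuisance functions is additive and free of logarithms.

## 5 Lower Bounds

As in [1, Appendix A.2], $Z$ is an *adjustment set* if $p(y\mid\mathrm{do}(x))=\int p(y\mid x,z)\,p(dz)$.

**Theorem 4.** *Fix $\nu\in(0,1/2]$ and one of (P), (D), (R). There are $A,L,c,\epsilon_0>0$, depending only on $\nu$, such that the following holds for all $K\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$. There are learners and a finite family of causal models for which:*

1. *Every model has $K$ unit-cost adjustment sets whose AIPW estimators satisfy Assumption 1 with $d=2$ and $\kappa=1/5$.*
2. *The learners satisfy the chosen condition in every model.*
3. *Any algorithm that is $(\epsilon,\delta)$-PAC on the family uses at least $cK\,\Gamma(\epsilon,\delta)$ observations in expectation on some member.*

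The algorithm may know the family and the learners' code.

In case (P), the learner we construct has supremum-norm error at most $32(\log(1/\alpha)/N)^\nu$ for all $N$ simultaneously, with probability $1-\alpha$. It therefore meets the hypotheses of [1, Theorem 3]. The proof shows that some arm needs $c\,\epsilon^{-1/\nu}\log(1/\delta)$ pulls with probability at least $1/8$. So for every $\nu<1/2$, no algorithm attains the bound stated there.

The $K$ adjustment sets in the proof are valid by the identity above, and need not all satisfy a graphical criterion. Appendix C.4 shows that the nuisance terms persist for a backdoor and a frontdoor formula that are both graphically valid.

## 6 Discussion

The rate of a nuisance learner does not by itself determine the cost of selecting a formula. At $\nu=1/6$, for example, the optimal exponent of $1/\epsilon$ is $6$ under (P), $4$ under (D), and $3$ under (R).

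Our upper bounds require bounded, smooth influence functions of regressions, a narrower class than the Lipschitz class considered in [1]. They also require known $A$ and $\nu$. The reduction under (R) is computationally efficient, whereas the one under (D) uses exhaustive search. Optimality is in the minimax sense and up to constants. We do not claim that the gap-dependent bound is optimal on every instance.

## References

[1] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. NeurIPS, 2021.

[2] S. Gupta, Z. Lipton and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195.

[3] Y. Ji, M. van der Laan and A. Hubbard. Targeted learning estimation of sampling variance for improved inference. arXiv:2505.10624.

[4] D. Hirshberg and S. Wager. Augmented minimax linear estimation. Annals of Statistics, 2021.

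[5] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

[6] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

[7] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

[8] S. Garg, C. Jung, O. Reingold and A. Roth. Oracle efficient online multicalibration and omniprediction. SODA, 2024.

[9] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

[10] S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[11] J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

[12] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Annals of Statistics, 2017.

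[13] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[14] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[15] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[16] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

[18] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NeurIPS, 2011.

[19] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

## A Background

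We use three standard facts about exponential weights over $M\ge2$ experts. For the first two, see [15, Chapters 2–3].

* **(E1)** If predictions and labels differ by at most $b$, the weighted average with learning rate $1/(2b^2)$ has square-loss regret at most $2b^2\log M$.
* **(E2)** If the loss is convex and the experts' losses in each round lie in an interval of length $b$, a decreasing learning rate gives regret $O(b\min\{N,\sqrt{N\log M}\})$ for all $N$.
* **(E3)** For $N$ independent pairs with labels and experts in $[0,1]$ and regression function $e$, the time average $\hat e$ of the predictors in (E1) satisfies $\mathbb E\|\hat e-e\|_{L^2(Q)}^2\le\min_f\|f-e\|_{L^2(Q)}^2+2\log M/N$. The minimum is over the experts. This follows from (E1) by Jensen's inequality.

If $S_n$ is a martingale with $S_0=0$ and increments bounded by $b$ in absolute value, then with probability at least $1-\alpha'$,
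$$|S_n|\le2b\sqrt{n\log\big(2\log_2^2(8n)/\alpha'\big)}\quad\text{for all }n\ge1. \tag{2}$$
To see this, apply the maximal Azuma–Hoeffding inequality up to time $2^i$ at level $\alpha'/((i+1)(i+2))$, for each $i\ge0$.

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Fix $F\in\{\psi,\psi^2\}$ and divide it by $L$, so that its bounds hold with $L=1$. Let $\mathcal F_t$ be generated by all the covariates together with $W_1,\dots,W_t$. Given $\mathcal F_{t-1}$, the quantities $a_t$, $g_t$, $\gamma_t$ and $h_t=\eta(Z_t)-a_t$ are fixed, and $W_t\sim p(\cdot\mid Z_t)$. Put $\xi_t=T_t-\eta(Z_t)$ and $\ell=\log(8d/\alpha)$. The first two steps concern a fixed coordinate $j$.

**Step 1: error of copy $0$.** This is an online-to-confidence-set argument in the style of [16]. Let $\tilde h_t=\eta(Z_t)-\hat y_t^0$, so that $|h_t|\le|\tilde h_t|\le1$. The regret of copy $0$ in round $t$ is $D_t=I_t(\tilde h_t^2+2\xi_t\tilde h_t)$.

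Given $\mathcal F_{t-1}$ and $I_t=1$, the variable $\xi_t$ is centered and lies in an interval of length one. Hoeffding's lemma gives
$$\mathbb E[e^{-D_t}\mid\mathcal F_{t-1}]\le1-\kappa\big(1-e^{-\tilde h_t^2/2}\big)\le e^{-\kappa\tilde h_t^2/3}.$$
By Ville's inequality and $\sum_{t\le n}D_t\le R_n$, except with probability $e^{-\ell}$,
$$\sum_{t\le n}h_t^2\le\frac3\kappa(R_n+\ell)\quad\text{for all }n. \tag{3}$$

**Step 2: first-order bias.** The regret bounds of copies $\pm$ read
$$\sum_{t\le n}(g_t^\pm-r_t)^2\le\sum_{t\le n}(\pm h_t-r_t)^2+R_n .$$
By (E1) with $b=2$, we can replace $g_t^\pm$ by $g_t$ at a cost of $8\log2\le6$. Expanding the squares for both signs gives
$$2\Big|\sum_{t\le n}r_th_t\Big|\le\sum_{t\le n}h_t^2+R_n+6+\sum_{t\le n}(2r_tg_t-g_t^2).$$
The choice of $\gamma_t$ ensures that
$$\mathbb E[r_tg_t\mid\mathcal F_{t-1}]\le\frac{\kappa^2}2|g_t|\Big(1-\frac{\mathbb P(I_t=1\mid Z_t)}\kappa\Big)\le0 .$$
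Since $r_t$ lies in an interval of length $2\kappa\le1$, Hoeffding's lemma gives $\mathbb E[e^{2r_tg_t-g_t^2}\mid\mathcal F_{t-1}]\le1$. By Ville's inequality, except with probability $e^{-\ell}$,
$$2\Big|\sum_{t\le n}r_th_t\Big|\le\sum_{t\le n}h_t^2+R_n+6+\ell\quad\text{for all }n. \tag{4}$$

**Step 3: expansion.** By Assumption 1, the $t$-th summand in (1) equals
$$F(W_t,\eta(Z_t))+\sum_j\gamma_{tj}I_{tj}\xi_{tj}-\frac2{\kappa^2}\sum_jr_{tj}h_{tj}+\rho_t,\qquad|\rho_t|\le\sum_jh_{tj}^2 .$$
By (3) and (4), the sum over $t\le n$ of the last two terms has absolute value at most
$$d\Big[\kappa^{-2}(R_n+6+\ell)+(1+\kappa^{-2})\frac3\kappa(R_n+\ell)\Big]\le\frac{5d}{\kappa^3}(R_n+1+\ell).$$
The first term, once centered, is i.i.d. and bounded by $2$. The second is an $\mathcal F_t$-martingale difference bounded by $d/\kappa\ge2$. Applying (2) to each with $\alpha'=\alpha/8$ bounds their total by
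$$\frac{4d}\kappa\sqrt{n\log\big(16\log_2^2(8n)/\alpha\big)}.$$

The failure probability for one $F$ is at most $2de^{-\ell}+\alpha/4=\alpha/2$. Restoring the scale $L$ and using $|x^2-y^2|\le2L|x-y|$ on $[-L,L]$ proves the bound.

For fixed $n$, replace (2) by the Azuma–Hoeffding inequality. The bound at $n$ uses the regret only at $n$, and $\mathcal F_0$ already contains all the covariates. ∎

### B.2 Proof of Theorem 2

**Case (R).** Apply the fixed-$n$ form of Theorem 1.

**Case (P).** Train on $C\epsilon^{-1/\nu}$ observations and clip $\hat\eta$ to $[\kappa,1-\kappa]^d$. Average $F(W,\hat\eta(Z))$ over $C\epsilon^{-2}$ further observations, for both choices of $F$. The bias is at most $L\sqrt d\,\|\hat\eta-\eta\|_{L^2(p)}$. By Chebyshev's inequality, the resulting variance estimate is $\epsilon$-accurate with probability at least $3/4$. Take the median of $C\log(1/\delta)$ independent repetitions.

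**Case (D).** Put $\omega=1/\nu-2\ge0$. Fix $j$ and the observed covariates $z_1,\dots,z_n$. We construct an online learner for this sequence with
$$R_n\le C\cdot\begin{cases}\sqrt n,&\omega<2,\\ \sqrt n\log(2n),&\omega=2,\\ n^{1-1/\omega},&\omega>2.\end{cases} \tag{5}$$
The fixed-$n$ form of Theorem 1 then proves the claim. Regret never exceeds $n$, so we may assume $n\ge64A^2$.

*The class.* Let $Q$ be the empirical distribution of the $z_t$, with $L^2$ norm $\|\cdot\|_Q$. Put $N_0=\lceil n^{1/\nu}\rceil$ and $\zeta=1/(8N_0)$. Fix a finite grid in $[\kappa,1-\kappa]$ that approximates every point of this interval to within $\zeta$.

Let $H$ be the set of grid-valued functions $h$ on $\{z_1,\dots,z_n\}$ with the following property. For every $N\le N_0$, the learner trained on $N$ pairs $Z\sim Q$, $T\sim\mathrm{Bernoulli}(h(Z))$ returns a function within $2AN^{-\nu}$ of $h$ in $\|\cdot\|_Q$, with probability at least $3/4$. This finite set is determined by the covariates and the learner.

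Let $\bar\eta$ be $\eta_j$ rounded to the grid. Rounding changes the law of $N\le N_0$ pairs by at most $N\zeta\le1/8$ in total variation. Also $\|\bar\eta-\eta_j\|_Q\le\zeta\le AN^{-\nu}$. Hence (D) implies $\bar\eta\in H$.

*Its entropy.* We use the local packing form of Fano's inequality, as in [17]. Let $4A/n\le u\le1$. Suppose that $M$ members of $H$ lie in a ball of radius $2u$ and are pairwise more than $u$ apart.

With $N=\lceil(4A/u)^{1/\nu}\rceil\le N_0$ pairs generated by one of them, the member nearest to the learner's output is the correct one with probability at least $3/4$. Any two of the sample distributions have Kullback–Leibler divergence at most $2N(4u)^2/\kappa$. Therefore
$$\tfrac34\log M\le\log2+32Nu^2/\kappa\le Cu^{-\omega}.$$
So the part of $H$ in any ball of radius $2u$ is covered by $\exp(Cu^{-\omega})$ balls of radius $u$. Iterating from radius one, the covering numbers of $H$ satisfy
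$$\log\mathcal N(2^{-i})\le C\sum_{l=1}^i2^{l\omega}\le C\,2^{i\max\{\omega,1\}}\quad\text{whenever }2^{-i}\ge4A/n .$$

For independent uniform signs $\beta_t$, Dudley's chaining bound gives
$$\mathcal R:=\mathbb E\max_{h\in H}\sum_t\beta_th(z_t)\le n2^{-m}+C\sqrt n\sum_{i=1}^m2^{-i}\sqrt{\log\mathcal N(2^{-i})}.$$
Take $m=\lceil(\log_2n)/\max\{\omega,2\}\rceil$, for which $2^{-m}\ge1/(2\sqrt n)\ge4A/n$. Then $\mathcal R$ is bounded by the right side of (5).

*The forecaster.* We use the minimax forecaster for known covariates (see [18]). For $x_1,\dots,x_t\in[-1,1]$, define
$$\Phi_t(x_{1:t})=\mathbb E\max_{h\in H}\Big[-\sum_{s\le t}x_sh(z_s)+\sum_{s>t}\beta_sh(z_s)\Big].$$
Predict
$$\hat y_t=\tfrac12\big[\Phi_t(x_{1:t-1},-1)-\Phi_t(x_{1:t-1},1)\big]\in[0,1].$$
Set $x_t=\hat y_t-y_t$ on labelled rounds and $x_t=0$ otherwise.

Convexity in the last argument gives $\Phi_t\le\Phi_{t-1}-x_t\hat y_t$. Summing over $t$, we obtain $\sum_tx_t(\hat y_t-h(z_t))\le\Phi_0=\mathcal R$ for all $h\in H$. On labelled rounds,
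$$(\hat y_t-y_t)^2-(\eta_j(z_t)-y_t)^2\le2x_t(\hat y_t-\eta_j(z_t)).$$
Taking $h=\bar\eta$ bounds the regret by $2\mathcal R+2n\zeta\le2\mathcal R+1$, which proves (5). ∎

### B.3 Proof of Theorem 3

For $x,y\ge1$, every row of the table satisfies
$$\begin{gathered}C^{-1}x^2\,\Gamma(\epsilon,\delta)\le\Gamma(\epsilon/x,\delta)\le Cx^{1/\nu}\,\Gamma(\epsilon,\delta),\\ \Gamma(\epsilon,\delta/y)\le(1+\log_2y)\,\Gamma(\epsilon,\delta),\qquad\Gamma(\epsilon,\delta^2)\le2\,\Gamma(\epsilon,\delta).\end{gathered} \tag{6}$$

**Median elimination.** In phase $l$, the smallest remaining value rises by more than $\epsilon/(2l^2)$ only if the estimate of the current best arm fails or at least half of the estimates fail. By Markov's inequality this has probability at most $\delta/(2l^2)$. Summing over $l$, ME returns an arm that is $\epsilon$-optimal in $S$ with probability at least $1-\delta$. Phase $l$ involves at most $4|S|2^{-l}$ arms, so by (6) ME uses at most $C|S|\Gamma(\epsilon,\delta)$ observations.

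**Correctness.** Let $\mathcal G$ be the event that, in every round, ME succeeds and any estimates of $V_{i_r}$ and $V_{k^*}$ computed in step 2 are accurate. Then
$$\mathbb P(\mathcal G^c)\le3\sum_r\delta_r\le12c_0\delta\le\delta/2 .$$
On $\mathcal G$ we have $\hat V_{k^*}\le V_{i_r}+2^{-r}\le\hat V_{i_r}+2^{1-r}$, so $k^*$ is never removed. The output is therefore either $k^*$ or within $2^{-r^*}\le\epsilon$ of it.

**Worst-case cost.** Round $r$ costs at most $C\Gamma(2^{-r},\delta_r)$ per active arm. Write $r=r^*-i$. By (6), the total is at most
$$CK\,\Gamma(\epsilon,\delta)\sum_{i\ge0}4^{-i}\big(1+\log(i+1)\big)\le CK\,\Gamma(\epsilon,\delta).$$

**Gap-dependent cost.** Every round has at least two active arms, so it suffices to charge the arms $k\ne k^*$. Let $w_k$ be the $k$-th summand in the theorem. Let $r_k$ be the first $r\ge1$ with $5\cdot2^{-r}<\Delta_k$, capped at $r^*$.

Then $2^{-r_k}\ge\epsilon_k/10$. By (6) and $\delta_r\ge c_0\delta/r^2$, the charges to arm $k$ through round $r_k$ total at most $Cw_k$. The charge in round $r_k+i$ is at most $C2^{i/\nu}(1+i)w_k$.

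On $\mathcal G$, if $r_k\le r<r^*$ and the estimate of $V_k$ is accurate, then
$$\hat V_k>V_{k^*}+4\cdot2^{-r}\ge\hat V_{i_r}+2^{1-r},$$
so $k$ is removed. Thus the probability that $\mathcal G$ holds and $k$ is active in round $r_k+i$ is at most $(c_0\delta)^i$.

It follows that the charges to arm $k$ after round $r_k$, restricted to $\mathcal G$, have expectation at most $C\delta w_k$. By Markov's inequality, their sum over $k$ exceeds $2C\sum_kw_k$ with probability at most $\delta/2$. ∎

## C Proof of Theorem 4

The target is $\tau=\mathbb E[Y\mid\mathrm{do}(1)]$, and $N_k$ denotes the number of pulls of arm $k$. We give one family of models for the term $\epsilon^{-2}\log(1/\delta)$ and another for the remaining terms. The theorem follows by using whichever gives the larger bound.

Each family contains a null model $P_0$. We may assume that the algorithm stops almost surely under $P_0$. Then at least $K-1$ arms satisfy $P_0(\hat k\ne k)\ge1/2$. It suffices to bound $\mathbb E_0N_k$ from below for each such arm.

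### C.1 The Parametric Term

Let $X$ be a fair coin, and let $Y$ equal an independent hidden uniform sign $U$. Let $Z_k=U\beta_k$, where the $\beta_k$ are independent signs with means $\lambda_k$. Every $Z_k$ is an adjustment set, with $e=1/2$, $\mu=\lambda_kZ_k$ and $\sigma_k^2=2-\lambda_k^2$.

Under $P_0$, all $\lambda_k$ equal $1/2$. Under $P_k$, only $\lambda_k$ changes, to $1/2+2\epsilon$. This makes $k$ the only $\epsilon$-optimal arm. Each regression has at most two candidates, so (E1) and (E3) supply learners satisfying (R) and (D).

Only arm $k$ has different laws under $P_0$ and $P_k$. Their divergence is $\mathrm{kl}(3/4,3/4+\epsilon)\le6\epsilon^2$, where $\mathrm{kl}$ is the Bernoulli divergence. By [19, Lemma 1], the sum over arms of expected pulls times divergence is at least $\mathrm{kl}(P_0(E),P_k(E))$ for every event $E$ determined at stopping. With $E=\{\hat k\ne k\}$,
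$$6\epsilon^2\,\mathbb E_0N_k\ge\mathrm{kl}(1/2,\delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta .$$
This settles (D) and (R) for $\nu>1/4$, where the second term of $\Gamma$ is dominated by the first.

### C.2 A Perturbation Visible to One Arm Only

Choose integers $m,n\ge1$ and $q\in[0,1/2]$. For $l\in[m]$, put
$$b_l=2^{l-m-4},\qquad\theta_l=\frac{2\epsilon}{mb_l},\qquad M_l=\big\lceil\exp(10nb_l^2)\big\rceil .$$
We require
$$b_1^2\ge6\epsilon,\qquad nb_1^2\ge3,\qquad(1-q)^n\ge4\delta. \tag{7}$$
Then $\sum_lb_l\le1/8$, $\theta_l\le b_l/3$ and $\sum_l\theta_lb_l=2\epsilon$.

**The models.** Let $G$ be a uniform sign and let $U_{k,l}$ be uniform on $\{\pm1\}^{M_l}$, all independent. Arm $k$ has covariates $Z_k=(G,U_{k,1},\dots,U_{k,m},O_k)$. The variable $O_k$ is a *hint*, which is blank unless stated otherwise.

Given all the covariates, $X$ is Bernoulli with mean $e$. The outcome $Y\in\{-1,0,1\}$ is conditionally symmetric. It is nonzero with probability $v$ if $X=1$, and with probability $1/2$ if $X=0$.

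Under $P_0$, we set $e=e_0:=1/2-G/4$ and $v=1/2$. For $s\in\prod_l[M_l]$, the model $P_{k,s}$ uses the signs $\chi_l=(U_{k,l})_{s_l}$ and sets
$$f=\sum_l\theta_l\chi_l,\qquad\tilde f=\sum_lb_l\chi_l,\qquad e=e_0(1+f),\qquad v=\tfrac12+G(\tilde f-2\epsilon).$$
In this model, $O_k$ equals $s$ with probability $q$, independently of everything else. Note that $|f|\le1/24$, $e\in[1/5,4/5]$ and $v\in[1/4,3/4]$.

Since $\mathbb E[f\tilde f]=2\epsilon$, we have
$$\mathbb E[e\mid G]=e_0,\qquad\mathbb E[ev\mid G]=e_0/2,\qquad\mathbb E[v]=1/2. \tag{8}$$
The first two identities show that $(G,X,Y)$ has its null law, and hence so does every arm other than $k$. The third shows that the interventional distribution of $Y$ is unchanged. All $K$ sets are therefore adjustment sets.

**The gap.** On every arm $\mu=0$, so an arm with the null law has variance $\mathbb E[1/(2e_0)]=4/3$. For arm $k$, we use
$$\frac1{1+f}=1-f+\frac{f^2}{1+f},\qquad \mathbb E[v(1-f)\mid G]=\tfrac12-4\epsilon G,\qquad\mathbb E[G/e_0]=\tfrac43 .$$
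These give
$$\sigma_k^2=\mathbb E\Big[\frac ve\Big]=\frac43-\frac{16}3\epsilon+\mathbb E\Big[\frac{vf^2}e\Big]\le\frac43-\frac{16}3\epsilon+5\sum_l\theta_l^2\le\frac43-2\epsilon .$$
So $k$ is the only $\epsilon$-optimal arm under $P_{k,s}$.

**Indistinguishability.** Let $\Lambda_s$ be the likelihood ratio of $P_{k,s}$ to $P_0$ for one observation of arm $k$, with the hint omitted. Depending on $(X,Y)$, it equals
$$\frac{1-e}{1-e_0},\qquad2(1+f)v,\qquad\text{or}\qquad2(1+f)(1-v).$$
Flipping $\chi_l$ changes each of these by at most $6b_l$. Also $\mathbb E_0[\Lambda_s\mid G,X,Y]=1$ by (8).

For two indices $s,s'$, let $J=\{l:s_l=s'_l\}$. Under $P_0$, all the signs are independent of each other and of $(G,X,Y)$. The Efron–Stein inequality gives
$$\mathbb E_0[\Lambda_s\Lambda_{s'}]=\mathbb E_0\big[\mathbb E_0[\Lambda_s\mid G,X,Y,\chi_J]^2\big]\le1+9\sum_{l\in J}b_l^2 .$$

Now draw $s$ uniformly. The chi-square divergence of the resulting mixture law of $n$ observations from their null law is at most
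$$\prod_l\Big(1+\frac{\exp(9nb_l^2)}{M_l}\Big)-1\le\exp\Big(\sum_{l\ge1}\exp(-3\cdot4^{l-1})\Big)-1\le\frac1{16}.$$
Their total variation distance is thus at most $1/8$.

**Counting pulls.** Let $E$ be the event that the algorithm stops with $N_k\le n$ and $\hat k\ne k$. It is determined by the first $n$ observations of arm $k$, the observations of the other arms, and the algorithm's own randomness.

Average over $s$ and restrict to the event that the first $n$ hints are blank. The PAC property gives
$$\delta\ge(1-q)^n\big(P_0(E)-1/8\big).$$
By (7), $P_0(E)\le3/8$. Consequently
$$P_0(N_k>n)\ge1/8,\qquad\mathbb E_0N_k\ge n/8. \tag{9}$$

### C.3 The Learners

It remains to choose $m,n,q$ and to exhibit a learner for the propensity score. The learner for $\mu$ always returns zero. Let $\mathcal E$ consist of $e_0$ and the functions $e_0(1+f)$ for all $s$. In each case below, (7) holds for small $\epsilon$, uniformly in $\delta\le1/8$. When $m=1$, we have $b_1=1/16$ and $\theta_1=32\epsilon$.

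**Case (P).** Take $m=1$, $q=\epsilon^{1/\nu}$ and $n=\lfloor\log(1/(4\delta))/(2q)\rfloor$. The learner returns $e_0$ until it sees a hint, and the exact propensity score afterwards. It has no error on an arm with the null law.

On the perturbed arm, with probability at least $1-\alpha$, a hint arrives by time $\lceil\log(1/\alpha)/q\rceil$. At any earlier time $N$, the supremum-norm error is at most
$$32\epsilon=32q^\nu\le32\big(\log(1/\alpha)/N\big)^\nu .$$
This proves (P) and the time-uniform bound stated after Theorem 4.

**Case (R), $\nu\le1/4$.** Take $m=1$, $q=0$ and $n=\lfloor\epsilon^{-1/(2\nu)}\rfloor$. Then $\log|\mathcal E|=O(n)$, and in each round the losses of the members of $\mathcal E$ differ by at most $128\epsilon$. By (E2),
$$R_N=O\big(\epsilon\min\{N,\sqrt{Nn}\}\big)=O\big(\epsilon\,n^{2\nu}N^{1-2\nu}\big)=O\big(N^{1-2\nu}\big).$$

**Case (D), $\nu\le1/4$.** Take $q=0$ and put $\omega=1/\nu-2\ge2$.

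* If $\omega>2$, take $m=1$ and $n=\lfloor\epsilon^{-\omega}\rfloor$.
* If $\omega=2$, take $m=\lfloor\log_4(1/(6\epsilon))\rfloor-3$ and $n=\lfloor m^2/\epsilon^2\rfloor$, so that $nb_l^2\le4\theta_l^{-2}$.

In both cases $\log M_l=O_\nu(\theta_l^{-\omega})$, and $\theta_l$ halves each time $l$ increases by one. Dropping from $f$ the terms with $\theta_l\le u$ therefore gives a supremum-norm $2u$-net of $\mathcal E$ with log-cardinality $O_\nu(u^{-\omega})$.

Apply (E3) to this net with $u=N^{-\nu}$. Under every $Q$, the expected squared error is
$$O_\nu(u^2+u^{-\omega}/N)=O_\nu(N^{-2\nu}).$$
Markov's inequality gives (D).

In every case $n$ has the order of the required term of $\Gamma$. Summing (9) over $K-1\ge K/2$ arms completes the proof. ∎

### C.4 Two Graphically Valid Formulas

Keep a single covariate set $Z_1$ from Appendix C.2. Insert a binary mediator $Z_0$ that equals $X$ with probability $3/4$, independently of $Z_1$. Let $Y$ be nonzero with probability $\frac12+\frac32(v-\frac12)$ if $Z_0=1$, and with probability $\frac12-\frac12(v-\frac12)$ if $Z_0=0$. In this graph, $Z_1$ satisfies the backdoor criterion and $Z_0$ satisfies the frontdoor criterion.

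The law of $(Z_1,X,Y)$ is the same as before. By (8), $\mathbb E[v\mid X]=1/2$, so the law of $(X,Z_0,Y)$ is the same in every model. The frontdoor estimator thus has a fixed positive variance, and we choose its cost to make its value $4/3-\epsilon$.

An $(\epsilon/2,\delta)$-PAC algorithm must, with probability at least $1-\delta$, choose the frontdoor formula under $P_0$ and the backdoor formula under every $P_{1,s}$. The argument leading to (9) then applies unchanged to the backdoor arm.
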